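\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bone}{\mathbf{1}}

\title{\bf The minimum free energy randomized design from a single identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balance makes an experiment precise, and randomness makes it robust. Chen and Yu (2026) weigh the two through a free energy. Their main theorem states that this free energy has a unique minimizer, which solves a self-consistent equation. We give a short proof based on one identity: up to a constant, the free energy is a relative entropy plus Stein's loss. The identity yields both the equation and uniqueness, with no Lagrange multiplier, boundary analysis, matrix derivative or appeal to concavity of the log-determinant. The proof also covers their truncated criterion when sufficiently stringent balance is imposed on the allocations. Without that restriction, truncation preserves existence and the equation, but a four-unit example shows that uniqueness can fail.
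\end{abstract}

\section{Introduction}
\label{sec:intro}

An experimenter who observes covariates before assigning treatments must decide how much randomness to give up for balance. Rerandomization \citep{morgan2012}, optimal a priori balance \citep{kallus2018} and the Gram--Schmidt walk \citep{harshaw2024} settle this question in different ways. \citet{chenyu2026} propose to minimize a free energy made of the expected imbalance, a log-determinant and an entropy. Their Theorem~3 asserts that the minimizer exists, is unique and satisfies an equation of Gibbs type. This is the central result of their paper, since it identifies the minimum free energy randomized (MFER) design that their algorithm samples and their variance bounds concern.

Two lines of earlier work are close to this theorem. The first characterizes optimal measures by first-order conditions. \citet{kiefer1960} treat the log-determinant alone, and \citet[Proposition~2.5]{hu2021} treat a smooth convex functional plus an entropy. In the usual argument, summarized by \citet[Section~2.2]{chizat2022}, strict convexity gives uniqueness, stationarity gives an equation on the support, and a separate step shows that the support is full. For the MFER design this takes four steps after existence: prove that the log-determinant is concave, differentiate it, exclude the boundary of the simplex, and eliminate a multiplier. The arXiv text of \citet{chenyu2026} contains no proof of the theorem and we have not seen their supplement, so this standard argument is our point of comparison.

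The second line works with relative entropy. For a linear energy, the classical Gibbs variational identity gives the optimizer at once; see \citet{dymetman2026} for a recent account. For a convex energy, \citet[Proposition~1]{nitanda2022} and \citet[Lemma~3.4]{chizat2022} attach a proximal Gibbs distribution to each measure and bound the excess free energy between two relative entropies. \citet[Theorem~9]{chenrenwang2023} show that the free energy decreases when a measure flows towards that distribution, which is a continuous form of the generalized conditional gradient step \citep{bredies2009}. These three mean-field papers take the first-order characterization of the minimizer as an input.

\textbf{Contributions.} First, we write the free energy exactly as a constant plus two nonnegative terms (Lemma~\ref{lem:identity}). Second, we obtain the theorem of Chen and Yu by using this identity twice, in place of the four steps above (Theorem~\ref{thm:main}). The step towards the Gibbs distribution is borrowed from the work just cited. Treating one summand by convexity and the other to first order is also a classical device \citep[Chapter~II]{ekeland1976}. What we add is their combination with the exact identity, which leaves only scalar inequalities to check. Third, we settle the variant of the criterion that keeps only the leading eigenvalues. The whole theorem holds under sufficiently stringent balance (Theorem~\ref{thm:balance}), whereas in general everything but uniqueness holds (Theorem~\ref{thm:truncated}). All proofs are given in Section~\ref{sec:proofs}, and none relies on a result of the papers cited above.

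\section{Problem setups}

\subsection{Allocations and free energy}

Let $n$ be even. Call $W\in\{0,1\}^n$ an allocation if it has $n/2$ ones, and let $\{W_{(1)},\ldots,W_{(m)}\}$ be a nonempty set of competing allocations. Put
\[
\theta_j=n^{-1/2}(2W_{(j)}-\bone_n),\qquad L=\operatorname{span}(\theta_1,\ldots,\theta_m),\qquad r=\dim L .
\]
Then $L\subseteq\bone_n^\perp$. \citet{chenyu2026} let all $\binom{n}{n/2}$ allocations compete. In that case $r=n-1$, because swapping a treated unit with a control unit shows that $L$ contains the difference of any two coordinate vectors.

A design is a probability vector $\bpi=(\pi_1,\ldots,\pi_m)^\T$. Write $C(\bpi)=\sum_j\pi_j\theta_j\theta_j^\T$, and let $\lambda_l(\cdot)$ denote the $l$th largest eigenvalue. The range of $C(\bpi)$ lies in $L$, and equals $L$ if all $\pi_j>0$. Let $D_j$ be the covariate imbalance of $W_{(j)}$; the $D_j$ may be any real numbers. The surrogate free energy of Chen and Yu is
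\begin{equation}\label{eq:F}
F(\bpi)=\sum_{j=1}^m\pi_jD_j-T_1\sum_{l=1}^k\log\lambda_l(C(\bpi))+T_2\sum_{j=1}^m\pi_j\log\pi_j ,
\end{equation}
which they define with $k=n-1$. Throughout, $T_1\ge0$ and $T_2>0$; their equation divides by $T_2$. We set $0\log0=0$ and $-\log0=+\infty$, and terms multiplied by $T_1$ are absent when $T_1=0$.

\subsection{Two measures of discrepancy}

For designs $\brho$ and $\bg$ with all $g_j>0$, the relative entropy is
\[
\KL(\brho\,\|\,\bg)=\sum_j\rho_j\log(\rho_j/g_j)=\sum_jg_j\,\psi(\rho_j/g_j),\qquad\psi(x)=x\log x-x+1 .
\]
The function $\psi$ is convex, and positive except at $x=1$, where it vanishes. Hence $\KL(\brho\,\|\,\bg)$ is convex in $\brho$, and positive except at $\brho=\bg$, where it vanishes. We also use
\[
\phi(x)=x-1-\log x ,
\]
which satisfies $\phi\ge0$ and $\phi(1+s)=O(s^2)$ as $s\to0$.

\section{Optimal randomization design}

\subsection{A decomposition of the free energy}

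We first name the right-hand side of the self-consistent equation.

\begin{definition}\label{def:gibbs}
Let $\bpi$ be a design such that the $k$ largest eigenvalues $\lambda_1\ge\cdots\ge\lambda_k$ of $C(\bpi)$ are positive, and let $v_1,\ldots,v_k$ be corresponding orthonormal eigenvectors. Put
\[
U=(\lambda_1^{-1/2}v_1,\ldots,\lambda_k^{-1/2}v_k),\qquad C^\dagger=UU^\T=\sum_{l=1}^k\lambda_l^{-1}v_lv_l^\T .
\]
The \emph{Gibbs design} of $\bpi$ is the design $\bg$ with
\begin{equation}\label{eq:g}
g_j=\frac1Z\exp\left(-\frac{D_j}{T_2}+\frac{T_1}{T_2}\,\theta_j^\T C^\dagger\theta_j\right),
\end{equation}
where $Z$ makes the entries sum to one.
\end{definition}

Note that $U^\T C(\bpi)U=I_k$. For any design $\brho$, let $\mu_1(\brho)\ge\cdots\ge\mu_k(\brho)\ge0$ be the eigenvalues of $U^\T C(\brho)U$.

\begin{lemma}\label{lem:identity}
Let $k=r$, and let $\bpi$ and $\bg$ be as in Definition~\ref{def:gibbs}. There is a finite constant $c$ such that every design $\brho$ satisfies
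\begin{equation}\label{eq:identity}
F(\brho)=c+T_2\,\KL(\brho\,\|\,\bg)+T_1\sum_{l=1}^k\phi(\mu_l(\brho)).
\end{equation}
\end{lemma}

For $T_1=0$ this is the Gibbs variational identity. The last sum is Stein's loss \citep{james1961} of $C(\brho)$ relative to $C(\bpi)$ on $L$. Thus one term of \eqref{eq:identity} is smallest at $\bg$, and the other is smallest at $\bpi$.

\subsection{Existence, uniqueness and self-consistency}

With all allocations competing and $k=n-1$, the following is Theorem~3 of \citet{chenyu2026}.

\begin{theorem}\label{thm:main}
Let $k=r$. Then $F$ has exactly one minimizer $\bpi^*$. The $k$ largest eigenvalues of $C_*=C(\bpi^*)$ are positive, and
\begin{equation}\label{eq:opt}
\pi_j^*=\frac1Z\exp\left(-\frac{D_j}{T_2}+\frac{T_1}{T_2}\,\theta_j^\T C_*^\dagger\theta_j\right),\qquad j=1,\ldots,m,
\end{equation}
where $C_*^\dagger$ and $Z$ are formed from $\bpi^*$ as in Definition~\ref{def:gibbs}.
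\end{theorem}

The reason is visible in \eqref{eq:identity}. If $\bpi\ne\bg$, moving a fraction $t$ of the way from $\bpi$ to $\bg$ lowers the relative entropy by at least a positive multiple of $t$, and raises Stein's loss by only $O(t^2)$. So a minimizer equals its Gibbs design. Both terms then vanish at that design, and the first is positive at every other.

\begin{remark}
The last step of the proof applies to any solution of \eqref{eq:opt}. Hence, for $k=r$, the equation has no solution other than $\bpi^*$.
\end{remark}

\section{Truncation under covariate balance}

Let $X\in\mathbb R^{n\times p}$ be the covariate matrix, and suppose that $(\bone_n,X)$ has rank $p+1<n$. For numerical stability, \citet{chenyu2026} lower $k$ to $n-p-1$ when the condition $X^\T\theta_j\approx0$ is imposed. There are two ways to read this variant, and we treat both.

In the first, the condition restricts the competing set. Let $P$ be the orthogonal projection onto the span of the centred columns of $X$. The Mahalanobis imbalance of $W_{(j)}$ is then $(n-1)\|P\theta_j\|^2$.

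\begin{theorem}\label{thm:balance}
There is an $\varepsilon_n>0$, depending only on $n$, with the following property. Let $k=n-p-1$, and suppose that $\|P\theta_j\|^2<\varepsilon_n$ for every competing allocation. If some design has $\lambda_k(C(\bpi))>0$, then $k=r$, and all conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}

This includes exact balance, although the tolerance $\varepsilon_n$ may be very small. The assumption on $\lambda_k$ loses nothing, since without it $C^\dagger$ is undefined for every design.

In the second reading, all allocations still compete and only $k$ is lowered, so that $k<r$. For $T_1=0$ the value of $k$ is irrelevant and Theorem~\ref{thm:main} applies. The next theorem covers $T_1>0$.

\begin{theorem}\label{thm:truncated}
Let $1\le k<r$ and $T_1>0$.
\begin{enumerate}[(1)]
\item The free energy has a minimizer. Every minimizer $\bpi^*$ satisfies $\lambda_k(C_*)>\lambda_{k+1}(C_*)$, so that $C_*^\dagger$ is unambiguous, and solves \eqref{eq:opt}.
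\item Let $n=4$, $X=(1,-1,0,0)^\T$ and $k=n-p-1=2$. Let all six allocations compete, and use the Mahalanobis imbalance. Then $F$ has at least two minimizers for all $T_1,T_2>0$. The expected imbalance of every minimizer tends to zero as $T_1,T_2\to0$.
\end{enumerate}
\end{theorem}

Thus uniqueness is false in general under the second reading, even when the expected imbalance is arbitrarily small. Existence and \eqref{eq:opt} follow from the proof of Theorem~\ref{thm:main}, with one equality replaced by an inequality.

\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Proofs}
\label{sec:proofs}

\subsection{The main theorem}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Since $k=r$, the vectors $v_1,\ldots,v_k$ form an orthonormal basis of $L$, which contains the range of $C(\brho)$. The trace and determinant of $U^\T C(\brho)U$ are therefore
\begin{equation}\label{eq:trdet}
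\sum_{l=1}^k\mu_l(\brho)=\sum_{j=1}^m\rho_j\,\theta_j^\T C^\dagger\theta_j,\qquad
\prod_{l=1}^k\mu_l(\brho)=\prod_{l=1}^k\frac{\lambda_l(C(\brho))}{\lambda_l}.
\end{equation}
By \eqref{eq:g}, $D_j=T_1\theta_j^\T C^\dagger\theta_j-T_2\log g_j-T_2\log Z$. Substituting this and \eqref{eq:trdet} into $F(\brho)$ gives \eqref{eq:identity}, with $c=T_1\sum_{l=1}^k(1-\log\lambda_l)-T_2\log Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $T_1=0$, Lemma~\ref{lem:identity} with $\bpi$ uniform shows that $g_j\propto e^{-D_j/T_2}$ is the only minimizer. It has full support, so the theorem holds.

Let $T_1>0$. The function $e^{-F}$ is continuous on the compact simplex of designs and positive at the uniform design. So $F$ has a minimizer $\bpi$ with $F(\bpi)<\infty$, that is, with $\lambda_k(C(\bpi))>0$. Let $\bg$ be its Gibbs design, and put $\brho_t=(1-t)\bpi+t\bg$ for $0<t<1$. By convexity, and because $U^\T C(\bpi)U=I_k$,
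\[
\KL(\brho_t\,\|\,\bg)\le(1-t)\,\KL(\bpi\,\|\,\bg),\qquad \mu_l(\brho_t)=1+t\{\mu_l(\bg)-1\}.
\]
Hence \eqref{eq:identity}, applied to $\brho_t$ and to $\bpi$, gives
\begin{equation}\label{eq:step}
0\le F(\brho_t)-F(\bpi)\le-t\,T_2\,\KL(\bpi\,\|\,\bg)+O(t^2)\qquad(t\downarrow0).
\end{equation}
This forces $\KL(\bpi\,\|\,\bg)=0$, so $\bpi=\bg$, which is \eqref{eq:opt}. Now \eqref{eq:identity} gives $F(\bpi)=c$, and $F(\brho)\ge c+T_2\,\KL(\brho\,\|\,\bpi)>c$ for every $\brho\ne\bpi$.
\end{proof}

\subsection{The truncated criterion}

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
For each competing set, take the smallest positive eigenvalue of $\bar C=m^{-1}\sum_j\theta_j\theta_j^\T$. Let $\varepsilon_n$ be the least of these finitely many numbers. Suppose that $r\ge n-p$. The space $L$ and the $p$-dimensional range of $P$ both lie in the $(n-1)$-dimensional space $\bone_n^\perp$, so they share a unit vector $x$. Since $L$ is the range of $\bar C$,
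\[
\varepsilon_n\le x^\T\bar Cx=m^{-1}\sum_j(x^\T P\theta_j)^2\le\max_j\|P\theta_j\|^2,
\]
contrary to assumption. So $r\le k$, and a design with $\lambda_k>0$ shows that $r\ge k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:truncated}]
(1) As before, a minimizer exists and every minimizer $\bpi$ has $\lambda_k>0$. Fix one, with any choice of $V=(v_1,\ldots,v_k)$ in Definition~\ref{def:gibbs}. Every positive semidefinite $S$ satisfies
\[
\det(V^\T SV)\le\prod_{l=1}^k\lambda_l(S).
\]
Indeed, in an orthonormal basis that diagonalizes $S$, the Cauchy--Binet formula writes the left side as $\sum_{|I|=k}(\det V_I)^2\prod_{i\in I}\lambda_i(S)$, where $V_I$ consists of the rows indexed by $I$, and $\sum_I(\det V_I)^2=\det(V^\T V)=1$.

So the first relation in \eqref{eq:trdet} is unchanged and the second holds with $\le$. Consequently \eqref{eq:identity} holds with $\le$ for all $\brho$, and with equality for $\brho=\bpi$. This is all that \eqref{eq:step} requires. Hence \eqref{eq:opt} holds for every choice of $V$.

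Suppose that $\lambda_k=\lambda_{k+1}$, and let $v_{k+1}$ be a unit eigenvector for this eigenvalue orthogonal to $v_1,\ldots,v_k$. Any unit vector $v$ in the plane spanned by $v_k$ and $v_{k+1}$ may replace $v_k$ in \eqref{eq:opt}. Taking logarithms of the two equations shows that $(v^\T\theta_j)^2-(v_k^\T\theta_j)^2$ does not depend on $j$. Its mean under $\bpi$ is $\lambda_k-\lambda_k=0$, so it vanishes for all $j$. But $\lambda_k>0$ gives a $j$ with $v_k^\T\theta_j\ne0$, and the plane contains a unit vector $v$ orthogonal to this $\theta_j$, a contradiction.

(2) The six vectors $\theta_j$ are $\pm u_1,\pm u_2,\pm u_3$, where
\[
u_1=\tfrac12(1,1,-1,-1)^\T,\qquad u_2=\tfrac12(1,-1,1,-1)^\T,\qquad u_3=\tfrac12(1,-1,-1,1)^\T
\]
are orthonormal. The three pairs have imbalances $0$, $3/2$ and $3/2$. If a design gives total probability $a_i$ to $\pm u_i$, its expected imbalance is $\tfrac32(1-a_1)$, and $C(\bpi)$ has eigenvalues $a_1,a_2,a_3,0$.

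Exchanging the probabilities of two pairs leaves the last two terms of \eqref{eq:F} unchanged. A minimizer therefore has $a_1\ge\max(a_2,a_3)$, and the gap $\lambda_2>\lambda_3$ from part~(1) says that $a_2\ne a_3$. Exchanging the second and third pairs now gives a different design with the same free energy.

Finally, the eigenvalues are at most one and the entropy is at most $\log6$. For any minimizer $\bpi$ and any fixed $\brho$ of full support,
\[
\sum_j\pi_jD_j\le F(\bpi)+T_2\log6\le F(\brho)+T_2\log6\longrightarrow\sum_j\rho_jD_j\qquad(T_1,T_2\to0).
\]
The limit can be made arbitrarily small by placing most of the mass of $\brho$ on $\pm u_1$.
\end{proof}

\end{document}
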